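# Vocabulary Collapse under Separated Time Scales in the Database Signaling Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Termehchy and Touri model database querying as a signaling game, and they consider a database that learns much faster than its user. The payoff is known to converge, but this does not say how good the resulting language is. We show that it can be very poor. Consider $m$ intents, $n\ge m$ queries, one answer per query, a Roth–Erev user who starts from unit weights, and a database that always best responds to her. For $n=m$, a uniform prior leads to a perfect language. If popularity instead declines linearly by a total factor of two, only order $\sqrt m$ intents are ever communicated, and the limiting payoff is of order $1/\sqrt m$, in probability. Under Zipf's law, at most polylogarithmically many intents in $n$ are communicated, with high probability. In contrast, if the user best responds to a Roth–Erev database and the prior probabilities are distinct, the language becomes perfect almost surely from all positive initial weights. The payoff results carry over to two Roth–Erev learners whose time scales are sufficiently separated.

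## 1 Introduction

A user who does not know the content of a database has to find out which queries bring back what she wants. The query interface has to find out what her queries mean. Termehchy and Touri [15] describe this as a signaling game in which the two sides build a mutual language. They ask whether a perfect or nearly perfect language is possible. They argue that users learn much more slowly than databases, and they leave open what happens when both adapt at different rates.

One may expect a fast database to be an advantage, since it always returns the most probable answer. Consider, however, a catalog of $m$ products with $m$ queries, where the demand for product $i$ is proportional to $2m-i$. An interface that assigns one query to each product and never adapts will eventually satisfy almost every request, because the user learns the assignment. We prove that an interface that always returns the most probable product ends up satisfying a fraction of order $1/\sqrt m$ of the requests. It shows a new product only after all the more popular ones have settled on queries of their own. They collect many synonyms while doing so, and the queries run out.

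We analyze both ways of separating the time scales, with one answer per query and $n\ge m$. For a slow user who starts from unit weights, we prove the following.

- **A square-root law.** Let $n=O(m)$, and let consecutive prior probabilities have ratio $1+\Theta(\gamma)$, where $m^{-2}\ll\gamma=O(1/m)$. Then order $\gamma^{-1/2}$ intents are communicated, in probability (Theorem 5.7). For $n=m$ the scale $\gamma\asymp m^{-2}$ is the threshold, since a prior whose probabilities all differ by a factor less than $1+1/m$ gives a perfect language (Proposition 5.3).
- **Collapse with spare queries and skewed priors.** A weaker upper bound needs no upper bound on the ratios and allows $n\gg m$ (Theorem 5.10). Under Zipf's law it gives at most $\log^{13}n$ intents, with high probability.

For a slow database, we prove that every prior with distinct probabilities leads almost surely to a perfect language (Theorem 6.2). Thus, in the same game and with the same learning rule, the order of the time scales can move the limiting payoff from nearly zero to one.

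## 2 Related Work

Termehchy and Touri [15] prove that the payoff of a Roth–Erev database facing a fixed user is a submartingale. McCamish et al. [10] find that Roth–Erev learning fits real users, and they extend the convergence of the payoff to an adapting user. They also observe in simulations that a bandit algorithm commits too early. We estimate the value of the limit, which these convergence theorems leave undetermined.

Researchers in probability have studied the case where both players update at every interaction. Argiento et al. [1] prove convergence to perfect signaling for two equally likely states. Hu, Skyrms and Tarrès [9] treat any number of equally likely states and show that imperfect languages have positive probability. That result says neither how likely nor how large the loss is. In our setting, almost the entire payoff is lost with probability tending to one. Shearer [12] obtains perfect signaling by changing the learning rule. Our positive result changes only the schedule.

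In evolutionary models of small games, unequal state probabilities are known to permit pooling [8], and Brusse and Bruner [6] study unequal adaptation speeds. Calvano, Possnig and Tolvanen [7] pair a Q-learning sender with a best-responding receiver in cheap talk. We are not aware of an earlier estimate of the vocabulary of a large game under separated time scales.

Returning the most probable answer is the probability ranking principle [11]. It is known to be suboptimal in multi-stage search [13] and with strategic authors [3]. The loss we find comes from the user's learning alone. Our tools include the embedding of urns in birth processes [2] and a classical ballot-type estimate [14].

## 3 Framework

### 3.1 Basic Definitions

We write $[m]=\{1,\dots,m\}$. Logarithms are natural, and $c,C$ denote positive constants that may change from line to line.

A *Yule process* $Y$ jumps from $y$ to $y+1$ at rate $y$. The martingale $e^{-x}Y(x)$ converges almost surely and in $L^2$ to a Gamma variable with mean and variance $Y(0)$. We use two standard facts.

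**Biased urns** [2]. Suppose that an urn has positive initial weights and repeatedly adds one to a color $i$, chosen with probability proportional to $w_i>0$ times its weight. Then the share of the colors whose $w_i$ is not maximal tends to zero almost surely.

**Time change** (a consequence of Meyer's theorem, see [5]). Suppose that after a stopping time $\tau$, positive integer processes $X_1,\dots,X_n$ make unit upward jumps, never simultaneously, at rates $X_j(s-)r_j(s)$, with $r_j\ge0$ bounded and predictable. Then, on an enlarged probability space, $X_j(s)=Y_j(\int_\tau^s r_j)$. Given the past at $\tau$, the $Y_j$ are independent Yule processes started from $X_j(\tau)$.

### 3.2 The Signaling Game

There are $m\ge2$ intents with prior $\pi_1\ge\dots\ge\pi_m>0$, and there are $n\ge m$ queries. The strategies of the user and the database are row-stochastic matrices $P$ and $Q$. In an interaction, an intent $i$ is drawn from $\pi$, the user submits query $j$ with probability $P_{ij}$, and the database returns $i'$ with probability $Q_{ji'}$. If $i'=i$, we call this a *success* of $(i,j)$. The common payoff is

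$$u(P,Q)=\sum_i\pi_iu_i,\qquad u_i=\sum_jP_{ij}Q_{ji}.$$

Its maximum is $1$. We call $p_{ij}=\pi_iP_{ij}$ the *bid* of intent $i$ on query $j$. The top bidders on $j$ are the most probable intents given $j$.

## 4 Adaptation on Two Time Scales

We use the Roth–Erev mechanism of [15, 10].

a. The players keep positive weights $S_{ij}$ and $R_{ji}$, with row sums $S_i$ and $R_j$. They play $P_{ij}=S_{ij}/S_i$ and $Q_{ji}=R_{ji}/R_j$.

b. A deterministic schedule labels each interaction as a *user step* or a *database step*.

c. A success of $(i,j)$ adds one to $S_{ij}$ in a user step, and adds one to $R_{ji}$ in a database step.

The expected change of $u$ in a user step is

$$\sum_i\frac{\pi_i^2}{S_i+1}\sum_jP_{ij}(Q_{ji}-u_i)^2\ge0.$$

The expected change in a database step is also nonnegative [15, Theorem 5.3]. So the payoff converges almost surely to a limit $u_\infty$.

Call the database *myopic* if each row $Q_j$ is supported on the top bidders on $j$. Call the user *myopic* if each row $P_i$ is supported on the queries that maximize $Q_{ji}$. Ties may be resolved by any randomized rule that depends on the past.

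The **slow-user process** consists of user steps against a myopic database. The **slow-database process** consists of database steps against a myopic user. Moving to a best response cannot lower the payoff, so $u_\infty$ exists in both. They are the two limits of the mechanism in the following sense.

**Proposition 4.1** *Fix the game, the initial weights and $\epsilon>0$. There is a function $F$ with the following property. Suppose that, for every $k$, the $k$th step of one player is preceded by a block of $d_k\ge F(k,d_1+\dots+d_{k-1})$ steps of the other. Then, from any step $k_0$ of the slow player on, the process can be coupled with one in which the fast player is myopic. With probability at least $1-2^{1-k_0}\epsilon$, the slow player's weights agree forever and the limiting payoffs are equal.*

*Proof:* During a block, each row of the fast player is a biased urn whose biases are the expected rewards. Let $e_k$ be the mass on non-best responses at the end of block $k$, summed over the rows. Only finitely many states are possible at the start of the block. So $Ee_k\le2^{-k}\epsilon$ for all large enough $d_k$, which defines $F$.

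Let the myopic player copy the fast player, with this mass moved to a best response. Couple the interactions so that they differ with conditional probability at most $e_k$. After the first disagreement, continue with any myopic rule. A union bound gives the stated probability. Since $e_k\to0$ almost surely, the limiting payoffs agree if no disagreement occurs. □

We make two comments.

- Results on the slow-user process apply to every interface that returns a most probable answer, however it finds one.
- For some interfaces a polynomial separation is enough. If $\pi_i\propto2m-i$ or $\pi_i\propto1/i$ and the user starts from unit weights, distinct bids at her $k$th step differ by at least $1/\mathrm{poly}(n,k)$. Suppose the interface answers uniformly at random in database steps and counts successes. By Hoeffding's inequality, $\mathrm{poly}(n,k,\log(1/\epsilon))$ such steps identify a top bidder on every query, except with probability $\epsilon/(2k^2)$.

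## 5 Analysis for a Slow User

**Assumption 5.1** *In this section we consider the slow-user process, with all initial weights $S_{ij}$ equal to $1$.*

An intent *enters* at its first success. The *vocabulary size* $V$ is the number of intents that ever enter. Intent $i$ *adopts* query $j$ when $S_{ij}$ jumps from $1$ to $2$. Define

$$b=\max_i\frac{\pi_i}{S_i},\qquad\beta_i=\frac{\pi_i}{bS_i}\in(0,1].$$

The quantity $b$ never increases. We run the user steps in continuous time $s$ at rate $1/b$, which changes neither $V$ nor $u_\infty$. The pair $(i,j)$ then succeeds at rate

$$p_{ij}Q_{ji}/b=\beta_iS_{ij}Q_{ji}\le S_{ij},\tag{1}$$

so there is no explosion. Three observations will be used throughout.

**(O1)** The top bid on every query is at least $b$. It equals $b$ on a query that has had no success. So each query is first adopted at an exponential time of mean one.

**(O2)** Just before $i$ adopts $j$, we have $\pi_i/S_i=b$, and every bid on $j$ is at most $b$. In particular, just before $i'$ enters, $b=\pi_{i'}/n$ and $S_i\ge n\pi_i/\pi_{i'}$ for all $i$.

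**(O3)** While $i$ is the only top bidder on $j$, no other bid on $j$ can rise. Suppose $i$ adopts $j$, with $S_i=M$ just before. We say that this adoption *lapses* at the first later time when $P_{ij}\le1/M$. By (O2), $i$ is the only top bidder on $j$ until then, so $j$ cannot be adopted again before the lapse. A lapse requires $S_i\ge2M\ge2n$.

**Lemma 5.2** *Let $I$ be the set of intents that make an adoption that never lapses. Almost surely,*

$$\sum_{i\in I}\pi_i\le u_\infty\le\pi_1+\dots+\pi_V.$$

*Proof:* Index the user steps by $t$. If $i$ never enters, the conditional Borel–Cantelli lemma [4] gives $\sum_tu_i(t)<\infty$. This proves the upper bound.

Between an adoption of $j$ by $i$ and its lapse, $Q_{ji}=1$, and the expected increment of $P_{ij}$ is $\pi_iP_{ij}(1-u_i)/(S_i+1)$. These increments are nonnegative and $P_{ij}\le1$, so their sum is almost surely finite. If there is no lapse, $P_{ij}$ stays bounded away from zero. Since $S_i\le n+t$, we get

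$$\sum_t\frac{1}{n+t+1}\sum_{i\in I}(1-u_i(t))<\infty.$$

Hence the inner sum tends to zero along a subsequence, which proves the lower bound. □

**Proposition 5.3** *If $n=m$ and $\pi_1/\pi_m<1+1/m$, then $u_\infty=1$ almost surely.*

*Proof:* While some intent has not entered, $b\ge\pi_m/n>\pi_1/(n+1)$. By (O2), no intent adopts twice during this period. An intent that has adopted only one query $j$ has $P_{ij}>1/n$, so its adoption has not lapsed. Thus the first $m$ adoptions, which occur by (O1), match the intents with the queries. After that, a new adoption needs an earlier lapse, and a lapse needs an earlier new adoption. So neither occurs, and Lemma 5.2 applies. □

### 5.1 The Square-Root Law

**Assumption 5.4** *For some $\gamma>0$ and $K<m$, we have $\pi_i\ge(1+\gamma)\pi_{i+1}$ for all $i\le K$.*

By (O2), the intents $1,\dots,K$ can then enter only in this order, and before all the others. Let $T\le\infty$ be the entry time of intent $K$. Before $T$ we have $b\ge\pi_K/n$.

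For an integer $k\ge0$, consider the time interval $[k,k+1)\cap[0,T]$. Let $D_k$ be the number of entries in it, and let $N_k$ be the number of adoptions in it. Let $Z_k$ count the successes in the interval on pairs adopted in the interval, including the adoptions. The first lemma limits the speed at which intents enter.

**Lemma 5.5** *Under Assumption 5.4,*

$$D_k\le N_k,\qquad D_k\le1+\sqrt{\frac{2Z_k}{n\gamma}},\qquad EZ_k\le5\,EN_k.$$

*Proof:* Every entry is an adoption. Suppose that $v+1,\dots,v+D$ enter in the interval. At the last of these entries, (O2) gives $S_{v+r}-n\ge n\gamma(D-r)$ for $r\le D$. All these successes are counted in $Z_k$, so $Z_k\ge n\gamma D(D-1)/2$.

By (1), one time unit after an adoption the weight of the adopted pair has conditional mean at most $2e$. So each adoption contributes at most $2e-1<5$ to the mean of $Z_k$. □

Next, we show that lapses are rare when the leading intents have similar probabilities.

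**Lemma 5.6** *Under Assumption 5.4, let $\zeta=\pi_1/\pi_K-1$. Each intent makes at most $1+n\zeta$ adoptions up to time $T$. Given the past at any such adoption, the probability that it lapses by time $T$ is at most $C(\zeta+1/n)^{3/2}$, where $C$ is absolute.*

*Proof:* Up to time $T$, (O2) allows intent $i$ to adopt only when $S_i\le n(1+\zeta)$. This gives the first claim.

For the second, we may assume $\zeta+1/n<1$. Let $i$ adopt $j$, and let $\tau$ be the first time when $S_i>n(1+\zeta)$. Then $S_i(\tau)<2n$, so the adoption does not lapse by time $\tau$. Put $y=S_{ij}$, and let $G$ be the sum of $S_{ij'}$ over the queries $j'$ that $i$ has adopted. We have

$$S_i-n\le G\le2(S_i-n),$$

so $G(\tau)\le2(n\zeta+1)$.

From $\tau$ until $T$ or the lapse, intent $i$ adopts nothing and $Q_{ji}=1$. Each success of $i$ therefore raises $G$ by one, and it falls on $j$ with conditional probability $q\ge y/G$. Let $\theta=3/2$ and

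$$\Phi=\frac{\Gamma(y-\theta)\,\Gamma(G)}{\Gamma(y)\,\Gamma(G-\theta)}.$$

A success of $i$ multiplies $\Phi$ on average by

$$\frac{G}{G-\theta}\Big(1-\frac{q\theta}{y}\Big)\le1.$$

So $\Phi$ is a nonnegative supermartingale during this period. Since $y,G\ge2$, it is within absolute constant factors of $(G/y)^\theta$. Thus $\Phi(\tau)\le C(n\zeta+1)^\theta$.

At a lapse, $S_i\ge ny$ and $G\ge S_i/2$, so $\Phi\ge cn^\theta$. The maximal inequality completes the proof. □

**Theorem 5.7** *Fix $A\ge1$. Let $m\to\infty$ with $m\le n\le Am$, and suppose that*

$$1+\gamma\le\frac{\pi_i}{\pi_{i+1}}\le1+A\gamma\quad(i<m),\qquad m^2\gamma\to\infty,\qquad m\gamma\le A.$$

*There is $c=c(A)>0$, and for every $\epsilon>0$ there is $C=C(A,\epsilon)$, such that for large $m$, with probability at least $1-\epsilon$,*

$$\frac{c}{\sqrt\gamma}\le V\le\frac{C}{\sqrt\gamma}\qquad\text{and}\qquad\frac{c}{m\sqrt\gamma}\le u_\infty\le\frac{C}{m\sqrt\gamma}.$$

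*Proof:* Since $\pi_1/\pi_m\le e^{A^2}$, all the $\pi_i$ are of order $1/m$. Put $g=\gamma^{-1/2}$, so that $\sqrt{m/A}\le g=o(m)$. Take $K=\min(m-1,\lceil g\log m\rceil)$. Then $K/g\to\infty$ and $\zeta=O(m^{-1/2}\log m)$. For large $m$, the probability in Lemma 5.6 is at most $\delta=m^{-2/3}$.

*Upper bounds.* By (O3), a query is adopted more than $r$ times up to $T$ with probability at most $\delta^r$. So the expected number of adoptions up to $T$, other than the first adoption of each query, is at most $2n\delta$. Together with (O1), this gives

$$EN_k\le n(e^{-k}+2\delta),\qquad\sum_{k>\log n}EN_k\le1+2n\delta.$$

We use the square-root bound of Lemma 5.5 and Jensen's inequality for $k\le\log n$, and we use $D_k\le N_k$ afterwards. Then

$$E\min(V,K)=\sum_kED_k\le\sum_{k\le\log n}\Big(1+g\sqrt{10(e^{-k}+2\delta)}\Big)+1+2n\delta=O(g).$$

Markov's inequality gives the upper bound on $V$, and also $P(T<\infty)=O(g/K)\to0$. Lemma 5.2 gives the upper bound on $u_\infty$.

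*Lower bounds.* Let $h=\lfloor g/(2\sqrt A)\rfloor$, and suppose that intent $h$ never enters. Apply the first claim of Lemma 5.6 with $h$ in place of $K$. For large $m$, each intent makes at most $1+2An\gamma h$ adoptions. Every query is adopted, so

$$n\le h+2An\gamma h^2\le o(n)+n/2,$$

a contradiction. Hence $V\ge h$ almost surely.

The first adoption of each intent in $[h]$ lapses by time $T$ with probability at most $\delta$. So, with probability tending to one, $T=\infty$ and at least half of these adoptions never lapse. Lemma 5.2 then gives $u_\infty\ge h\pi_m/2$. □

The catalog of the introduction satisfies the hypotheses with $\gamma=1/(2m)$ and $A=2$.

### 5.2 Skewed Priors and Spare Queries

For a skewed prior, Lemma 5.6 no longer makes lapses rare, and a released query may let a new intent enter. We show that this cannot go on for long. Put $\sigma_i(s)=\int_0^s\beta_i$.

**Lemma 5.8** *Let $\tau$ be a stopping time. Let an intent $i$ and a set $J$ of queries be determined at $\tau$. Suppose that for each $j\in J$, we have $S_{ij}(\tau)\ge2$ and all other bids on $j$ are at most $1.1\,\pi_i/S_i(\tau)$. Put $G=\sum_{j\in J}S_{ij}(\tau)$.*

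*With conditional probability at least $1-e^{-cG}-e^{-cn}$, where $c$ is absolute, there is $j\in J$ such that for all $s\ge\tau$, intent $i$ is the only top bidder on $j$ and $S_i(s)\ge e^{\sigma_i(s)-\sigma_i(\tau)}$.*

*Proof:* By (1) and the time change, $S_{ij}(s)=Y_j(\int_\tau^s\beta_iQ_{ji})$ for independent Yule processes $Y_j$, $j\in[n]$. Their sum is a Yule process started from $S_i(\tau)\ge n$. By Doob's inequality and the moment generating function of the Gamma law, except with probability $e^{-cn}$,

$$\sum_jY_j(x)\le1.1\,S_i(\tau)e^x\quad\text{for all }x\ge0.\tag{2}$$

A Yule process started from $2$ stays at least $1.5e^x$ forever with a fixed positive probability. Indeed, it may reach $8$ at a time $x_0<\log(4/3)$. By Doob's inequality, it then stays above $4e^{x-x_0}$ with probability at least $1/2$.

Each $Y_j$ with $j\in J$ contains $\lfloor S_{ij}(\tau)/2\rfloor$ independent Yule processes started from $2$. There are at least $G/3$ of these in all. So, except with probability $e^{-cG}$, some $j\in J$ has $Y_j(x)\ge1.5e^x$ for all $x$.

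Suppose both events occur. Up to and including the first time when $i$ is not the only top bidder on $j$, we have $S_{ij}(s)=Y_j(x)$ with $x=\sigma_i(s)-\sigma_i(\tau)$. Also, $S_i(s)$ is at most the left side of (2). Thus

$$p_{ij}(s)\ge\frac{1.5}{1.1}\cdot\frac{\pi_i}{S_i(\tau)}>1.1\,\frac{\pi_i}{S_i(\tau)}.$$

The other bids on $j$ have not risen, so no such first time exists. Finally, $S_i(s)\ge Y_j(x)\ge e^x$. □

Let $a_j=\sum_{i:S_{ij}=1}Q_{ji}$. By (1) and (O2), this is the rate at which $j$ is adopted. The next lemma shows that the best bid among well-established intents barely falls.

**Lemma 5.9** *Fix a query $j$, a stopping time $\rho$ and $0<\eta\le1/16$. Let $O$ be the set of intents that have adopted $j$ by time $\rho$, and let $H(s)=\max_{i\in O}p_{ij}(s)$. Suppose that at time $\rho$,*

$$H\ge b\qquad\text{and}\qquad\beta_i\le\eta\ \text{ for all }i\in O.\tag{3}$$

*Let $\rho'$ be the first later time at which $j$ is adopted or $H<H(\rho)/2$. For every $x>0$, with conditional probability at least $1-e^{-x}$, all finite $s\in[\rho,\rho']$ satisfy*

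$$\log\frac{H(\rho)}{H(s)}\le\sqrt\eta\,\Big(x+10|O|+\int_\rho^sa_j\Big).$$

*Proof:* Before $\rho'$, every $i\in O$ that attains $H$ satisfies

$$S_i\ge S_{ij}=\frac{HS_i}{\pi_i}\ge\frac{b(\rho)S_i(\rho)}{2\pi_i}\ge\frac1{2\eta}.\tag{4}$$

Write each jump of $H$ as $H\mapsto H(1+\xi)$. There are two kinds.

- An upward jump is a success of $(i,j)$ for some $i\in O$ that attains $H$. It has $\xi=(S_i-S_{ij})/(S_{ij}(S_i+1))\le1/S_{ij}$.
- A downward jump requires that a unique $i\in O$ attains $H$, and that $i$ succeeds on another query. It has $\xi\ge-1/(S_i+1)$, and its rate is at most $\beta_i(S_i-S_{ij})$.

So $|\xi|\le2\eta$. Each $S_{ij}$ and each $S_i$ leaves any given integer at most once. Hence (4) gives the deterministic bound

$$\sum\xi^2\le2|O|\sum_{y\ge1/(2\eta)}y^{-2}\le8\eta|O|.\tag{5}$$

We claim that the drift of $\sum\xi$ is at least $-2\eta a_j$. This is clear if several intents attain $H$. If only $i$ does, then $Q_{ji}=1-a_j$, and the drift is at least

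$$\big((1-a_j)-1\big)\,\beta_i\,\frac{S_i-S_{ij}}{S_i+1}\ge-a_j\beta_i.$$

If $a_j>0$, the top bid on $j$ equals $b$, so $\beta_iS_{ij}\le1$. Then (4) gives $\beta_i\le2\eta$, which proves the claim.

It follows that

$$\prod\big(1-\xi/\sqrt\eta\big)\cdot\exp\Big(-2\sqrt\eta\int_\rho^sa_j\Big),$$

with the product taken over the jumps up to $s$, is a positive supermartingale up to $\rho'$. With probability at least $1-e^{-x}$ it never exceeds $e^x$.

We have $\log(1+w)\ge w-w^2$ for $|w|\le1/2$. On this event, (5) therefore gives

$$-\sum\xi\le\sqrt\eta\,\Big(x+8|O|+2\sqrt\eta\int_\rho^sa_j\Big).$$

Since $\log(H(\rho)/H(s))\le-\sum\xi+\sum\xi^2$, the lemma follows from (5). □

**Theorem 5.10** *Let $0<\gamma\le(\log n)^{-5}$ and $K=\lceil\gamma^{-3/4}\log^3n\rceil<m$. Suppose that $\pi_i\ge(1+\gamma)\pi_{i+1}$ for $i\le K$, and that $\pi_K\ge n^{-2}$. Then*

$$P(V\ge K)\le C/\log n$$

*for an absolute constant $C$.*

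*Proof:* We may assume that $n$ is large. Put $\ell=\log n$ and $\eta=\sqrt\gamma$. Since $K<n$, we have $\gamma\ge n^{-4/3}$. We first show that the following five events hold together with probability $1-O(1/\ell)$.

**(E1)** *Each query is adopted at most $C\ell$ times.* Lemma 5.8 applies just after any adoption, with $G=2$. So each adoption of a query is its last with conditional probability at least some absolute $c>0$. A union bound gives (E1). It also follows that the expected total number of adoptions is $O(n)$.

**(E2)** *$\sum_kZ_k\le n\ell$.* This follows from the last remark, Lemma 5.5 and Markov's inequality.

**(E3)** *If intent $i$ has its $\lceil\sqrt n\rceil$th success at time $\tau_i$, then $S_i(s)\ge e^{\sigma_i(s)-\sigma_i(\tau_i)}$ for all $s\ge\tau_i$.* At $\tau_i$ we have $S_i\le1.1n$, so no adoption of $i$ has lapsed. The other bids on its adopted queries are therefore at most $\pi_i/n$. Apply Lemma 5.8 to these queries, with $G\ge\sqrt n$.

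**(E4)** *On every open time interval that contains no adoption of $j$, we have $\int a_j\le4\ell$.* The integrated rate from time $0$, or from one adoption, to the next adoption is stochastically at most a mean-one exponential variable. There are at most $n(m+1)$ such intervals to consider.

**(E5)** *The conclusion of Lemma 5.9 holds with $x=3\ell$ whenever $\rho$ is the first time, from an adoption of a query on and before its next adoption, at which (3) holds for that query.* There are at most $n^2$ such stopping times.

Suppose that all five events hold and $T<\infty$. We derive a contradiction.

Let $j$ be the query adopted at time $T$, and put $h=\lceil\ell^{7/4}\gamma^{-3/4}\rceil$. By (E1), the adoptions of $j$ cut $(0,T]$ into at most $C\ell$ pieces. So some piece $(t_0,t_1]$ contains at least $K/(C\ell)>3h$ entries.

Suppose that $v$ intents have entered by time $t_0$. Let $s_1<s_2<s_3<t_1$ be the entry times of $v+h$, $v+2h$ and $v+3h$. The set $O\subseteq[v]$ of intents that have adopted $j$ is constant on $[t_0,t_1)$, and $|O|\le C\ell$. Define $H$ as in Lemma 5.9, with $H=0$ if $O$ is empty.

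*Step 1: condition (3) fails for only a short time in $[s_1,s_2)$.* By (O2), at time $s_1$ every $i\in O$ has had at least $n\gamma h\ge n^{2/3}$ successes. Before $T$ we have $b\ge\pi_K/n\ge n^{-3}$. So (E3) gives

$$\beta_i(s)\le n^3e^{-(\sigma_i(s)-\sigma_i(s_1))}\qquad(s_1\le s<T).$$

Once $\sigma_i$ has grown by $4\ell$, this is at most $1/n\le\eta$. Since $\sigma_i'=\beta_i$, the times in $[s_1,s_2)$ at which $\beta_i>\eta$ have measure at most $4\ell/\eta$.

When $H<b$, no member of $O$ is a top bidder on $j$, so $a_j=1$. By (E4), these times have measure at most $4\ell$. In total, (3) fails on a subset of $[s_1,s_2)$ of measure at most $\Lambda=C\ell^2\gamma^{-1/2}$.

*Step 2: the interval $[s_1,s_2)$ is longer than $\Lambda$.* An interval of length $\Lambda$ meets at most $3\Lambda$ unit intervals. By Lemma 5.5, (E2) and the Cauchy–Schwarz inequality, the number of entries in it up to $T$ is at most

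$$3\Lambda+\sqrt{6\Lambda\ell/\gamma}=O(\ell^{3/2}\gamma^{-3/4})<h.$$

Here we used $\gamma\le\ell^{-5}$. Hence $s_2-s_1>\Lambda$. So the first time $\rho\ge t_0$ at which (3) holds satisfies $\rho<s_2$.

*Step 3: query $j$ cannot be adopted at $t_1$.* By (E4) and (E5), on $[\rho,\rho']$ we have

$$\log\frac{H(\rho)}{H(s)}\le C\ell\gamma^{1/4}<\log2.$$

Thus $H$ does not halve, and $\rho'=t_1$. On the other hand, (O2) and the monotonicity of $b$ give

$$H(\rho)\ge b(\rho)\ge\frac{\pi_{v+2h}}n,\qquad H(t_1-)\le b(t_1-)\le\frac{\pi_{v+3h}}n.$$

So

$$\log\frac{H(\rho)}{H(t_1-)}\ge h\log(1+\gamma)\ge\tfrac12\,\ell^{7/4}\gamma^{1/4}.$$

For large $n$, this contradicts the previous bound. □

**Corollary 5.11** *Fix $z>0$ and let $\pi_i\propto i^{-z}$. As $n\to\infty$, with any $m\le n$, we have $V\le\log^{13}n$ with probability tending to one. On this event,*

$$u_\infty=O\Big(\frac{\log\log n}{\log m}\Big)\ \text{ if }z=1,\qquad u_\infty=O\bigg(\Big(\frac{\log^{13}n}{m}\Big)^{1-z}\bigg)\ \text{ if }z<1.$$

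*Proof:* Take $\gamma=(\log n)^{-13}$, so that $K=\lceil(\log n)^{12.75}\rceil$. If $K\ge m$, the bound on $V$ is trivial. Otherwise, for large $n$ and $i\le K$, we have $\pi_i/\pi_{i+1}\ge1+z/(2K)\ge1+\gamma$. Also $\pi_K\ge K^{-z}/m\ge n^{-2}$. Apply Theorem 5.10 and Lemma 5.2. □

For the catalog $\pi_i\propto2m-i$, Theorem 5.10 gives $u_\infty=O(m^{-1/4}\log^3m)$ with high probability whenever $n$ is polynomial in $m$. So a polynomial supply of spare queries does not prevent the collapse.

## 6 Analysis for a Slow Database

We now reverse the time scales. The initial weights are arbitrary, so the database may start from a nearly collapsed language. We need a classical ballot-type estimate (compare [14]), and include its short proof.

**Lemma 6.1** *Let a random walk have steps $+a$ with probability $q>0$ and $-a'$ otherwise, where $a,a'>0$ and $(1-q)a'=\kappa qa$ with $\kappa<1$. Started from $a$, it stays positive forever with probability at least $1-\kappa$.*

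*Proof:* Call $t$ a cut time if all later values of the walk exceed its value at $t$. The walk has speed $qa(1-\kappa)$, and it rises by at most $a$ from one cut time to the next. So the cut times have density at least $q(1-\kappa)$. By the ergodic theorem, this density is the probability that a given time is a cut time. That is $q$ times the probability in the statement. □

**Theorem 6.2** *Let $n\ge m$ and $\pi_1>\dots>\pi_m$. Consider the slow-database process with any positive initial weights. Almost surely, there is an injection $\varphi:[m]\to[n]$ such that, for every $i$, eventually $P_{i\varphi(i)}=1$, and $Q_{\varphi(i)i}\to1$. In particular, $u_\infty=1$.*

*Proof:* Put $\pi_{m+1}=0$. Fix a pair $(i,j)$, and write $x=R_{ji}$ and $y=R_j-R_{ji}$.

A *trial* of $(i,j)$ starts at each success of this pair at which none of its trials is running. Let $x_0,y_0$ be the values just before that success, and put $W=x/x_0-y/y_0$. The trial starts with $W=1/x_0$. It *fails* if $W$ becomes nonpositive. It is *interrupted* if, earlier or at the same step, an intent $i'<i$ succeeds on $j$; we do not count this as a failure. Either event ends the trial.

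Just before the trial, $j$ is a best query for $i$. During the trial, $Q_{ji}$ exceeds its value at that moment. By induction on the steps, $i$ uses only $j$ during the trial, because no $Q_{j'i}$ with $j'\ne j$ can rise without a success of $(i,j')$.

Consider a step during the trial, and condition on a success on $j$ by an intent of index at least $i$. This intent is $i$ with probability at least

$$\frac{\pi_ix}{\pi_ix+\pi_{i+1}y}\ \ge\ \frac{\pi_ix_0}{\pi_ix_0+\pi_{i+1}y_0}.\tag{6}$$

So, until the trial ends, $W$ dominates the walk of Lemma 6.1 with $a=1/x_0$, $a'=1/y_0$ and $\kappa=\pi_{i+1}/\pi_i$. Each trial therefore fails with conditional probability at most $\kappa<1$. Almost surely, if there are infinitely many trials, then infinitely many are interrupted.

The left side of (6) also shows that, during a trial, $x$ dominates the favored color of a two-color biased urn with the same total weight. So $Q_{ji}\to1$ almost surely on the event that a trial never ends and $j$ has infinitely many successes.

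Call a query *live* if it has infinitely many successes. Its *owner* is the smallest $i$ with infinitely many successes on it. Only finitely many trials of the owner on this query are interrupted. So there is a last trial, and it never ends. Hence the owner eventually uses only this query, and the database's probability of returning the owner on it tends to one. In particular, distinct live queries have distinct owners.

Suppose that some intent $i'$ owns no query. Then fewer than $m\le n$ queries are live, so some row of $Q$ is eventually constant. Its entries are positive, so $\max_jQ_{ji'}$ is eventually at least some $c>0$. By the conditional Borel–Cantelli lemma, $i'$ has infinitely many successes. Eventually each of them is on a query $j$ with $Q_{ji'}\ge c$. Some query receives infinitely many of them. That query is live and has another owner, so $Q_{ji'}\to0$, a contradiction.

Thus every intent owns exactly one query, which defines $\varphi$. □

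For $m\ge3$, the assumption of distinct probabilities cannot be dropped. Suppose $\pi_i=\pi_{i'}$. Assign one query to both intents, and distribute the remaining queries so that each other intent gets at least one. Give the assigned pairs a common large weight and all other pairs weight one. The successes on the shared query follow a Pólya urn as long as both shares stay above $1/3$. With positive probability they do so forever, and then $u_\infty\le1-\pi_i$.

Finally, we return to two Roth–Erev learners.

**Corollary 6.3** *Let $n=m$ and $\pi_i\propto2m-i$. Let both players follow the mechanism of Section 4 from unit weights. For every $\epsilon>0$ there are $c,C>0$ such that the following holds for all large $m$, with the time scales separated as in Proposition 4.1.*

i. *If the user is the slow player, then $c/\sqrt m\le u_\infty\le C/\sqrt m$ with probability at least $1-2\epsilon$.*

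ii. *If the database is the slow player, then $u_\infty=1$ almost surely.*

*Statement (ii) holds for all $n\ge m\ge2$, all priors with distinct probabilities, and all positive initial weights.*

*Proof:* For (i), combine Theorem 5.7 with Proposition 4.1 for $k_0=1$. For (ii), Theorem 6.2 holds from every state. So Proposition 4.1 gives $P(u_\infty=1)\ge1-2^{1-k_0}\epsilon$ for every $k_0$. □

## 7 Conclusion & Future Work

We analyzed the mutual language under both complete separations of the time scales. For the priors we studied, a database that always best responds to a slow, initially uninformed user can lose almost all of the attainable payoff. This happens although its expected payoff never decreases. With the time scales reversed, distinct prior probabilities guarantee a perfect language.

Several questions remain open. We did not quantify the separation required by Proposition 4.1, and our results do not cover a constant ratio of update rates. We do not claim that the exponents in Theorem 5.10 and Corollary 5.11 are optimal. It would also be useful to know how much longer result lists, or a user's prior knowledge of the queries, reduce the collapse.
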